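# Cross-Validation for Large-Margin Classifiers: A Counting Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anthony and Holden bounded the probability that a holdout or cross-validation estimate seriously understates the error of a large-margin classifier. We give a short, self-contained proof of their theorem, with a smaller bound and fewer hypotheses. The proof counts, in two ways, the subsets of the training sample on which a hypothesis can be wrong while achieving a margin everywhere else. It needs no second sample, no permutations and no tail inequality.

**Keywords:** Cross-Validation, Holdout Estimate, Margins, Covering Numbers, Double Counting

## 1 Introduction

Suppose that a learning algorithm returns a real-valued function which classifies its training examples correctly with margin $\gamma$. Anthony and Holden [2] showed that margin-based holdout and cross-validation estimates are then unlikely to fall far below the true error. Their proof draws a second sample and applies Chebyshev's inequality to it. It then replaces a pair of hypotheses by members of a cover and averages over a group of permutations.

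Part of this work is easily avoided. The held-out error is non-negative and may be discarded, which leaves a classical question about a single hypothesis that fits the whole sample. However, the classical answer to that question also rests on a second sample, a tail inequality and permutations, so quoting it would only move the difficulty elsewhere.

Here we answer the question directly. Call a subset of the sample an *error set* if some hypothesis misclassifies all its members and has margin $\gamma$ on the rest. The number of error sets is at most a covering number $N$. Now let $p$ be the probability that some hypothesis of error at least $\epsilon$ has margin $\gamma$ on all $n$ examples. We show that each subset of size $k$ is an error set with probability at least $p\epsilon^k$. Summing over all subsets gives $p(1+\epsilon)^n\le N$, and the theorem follows.

Section 2 gives the definitions. Section 3 states the theorem of [2] and describes earlier methods. Section 4 states our results, Section 5 proves them, and Section 6 concludes.

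## 2 Error estimation

### 2.1 Errors and margins

We use the notation of [2]. Let $P$ be a probability distribution on $Z=X\times\{-1,1\}$, and let $\mathcal H$ be a non-empty class of functions from $X$ to $[-1,1]$. As in [2], we make the usual assumption that the events defined by quantifying over $\mathcal H$ are measurable. We write $\log$ for the logarithm to base 2.

A function $h$ *misclassifies* $(x,y)$ if $\mathrm{sgn}(h(x))\ne y$, where $\mathrm{sgn}(0)=1$. In that case $yh(x)\le0$. It *has margin $\gamma$* on $(x,y)$ if $yh(x)\ge\gamma$. Its true error, and its empirical error at margin $\gamma$ on a sample $\mathbf z=((x_1,y_1),\dots,(x_n,y_n))$, are

$$\mathrm{er}_P(h)=P\{(x,y):\mathrm{sgn}(h(x))\ne y\},\qquad \mathrm{er}^\gamma_{\mathbf z}(h)=\frac1n\bigl|\{i:y_ih(x_i)<\gamma\}\bigr|.$$

### 2.2 The holdout and cross-validation estimates

Let $m\ge2$ divide $n$. Cut $\mathbf z$ into consecutive *folds* $\mathbf z_1,\dots,\mathbf z_m$ of equal length, and let $\mathbf z\backslash\mathbf z_j$ be the sample with the $j$th fold deleted. For a learning algorithm $L$, the holdout and cross-validation estimates of $\mathrm{er}_P(L(\mathbf z))$ are, respectively,

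$$\mathrm{er}^\gamma_{\mathbf z_m}(L(\mathbf z\backslash\mathbf z_m))\qquad\text{and}\qquad \frac1m\sum_{j=1}^m\mathrm{er}^\gamma_{\mathbf z_j}(L(\mathbf z\backslash\mathbf z_j)).$$

The following two probabilities control these estimates for every algorithm whose output has margin $\gamma$ on its training examples. For $\mathbf z$ drawn from $P^n$, let $\mathcal P_{\mathrm H}$ be the probability that there are $h_m,h\in\mathcal H$ with

$$\mathrm{er}^\gamma_{\mathbf z\backslash\mathbf z_m}(h_m)=0,\qquad \mathrm{er}^\gamma_{\mathbf z}(h)=0,\qquad \mathrm{er}_P(h)\ge\mathrm{er}^\gamma_{\mathbf z_m}(h_m)+\epsilon.$$

Let $\mathcal P_{\mathrm{CV}}$ be the probability that there are $h_1,\dots,h_m,h\in\mathcal H$ with

$$\mathrm{er}^\gamma_{\mathbf z\backslash\mathbf z_j}(h_j)=0\ \ (1\le j\le m),\qquad \mathrm{er}^\gamma_{\mathbf z}(h)=0,\qquad \mathrm{er}_P(h)\ge\frac1m\sum_{j=1}^m\mathrm{er}^\gamma_{\mathbf z_j}(h_j)+\epsilon.$$

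(The last inequality is strict in [2], which can only make $\mathcal P_{\mathrm{CV}}$ smaller.)

### 2.3 Covering numbers

For $\mathbf x\in X^k$, let $\mathcal H_{|\mathbf x}=\{(h(x_1),\dots,h(x_k)):h\in\mathcal H\}$. A subset $C\subseteq\mathcal H_{|\mathbf x}$ is an *$\alpha$-cover* if for each $w\in\mathcal H_{|\mathbf x}$ some $v\in C$ satisfies $\max_i|w_i-v_i|<\alpha$. The covering number $\mathcal N_\infty(\mathcal H,\alpha,k)$ is the maximum, over $\mathbf x\in X^k$, of the least size of an $\alpha$-cover.

Since $\mathcal H$ is bounded and non-empty, this is a positive integer. It is non-increasing in $\alpha$. It is non-decreasing in $k$, because deleting a coordinate from a cover leaves a cover.

## 3 Previous related work

### 3.1 Previous bounds

The main result of [2] extends work of Holden [9] on binary-valued classes.

**Theorem 1 (Anthony and Holden [2, Theorems 6 and 7])** *Let $\gamma\in(0,1)$, let $n>m\ge3$ with $m$ dividing $n$, and put $M=\mathcal N_\infty(\mathcal H,\gamma/2,n+n/m)$. For every distribution $P$ and every $\epsilon\in(0,1]$ with $n\ge2m/\epsilon^2$,*

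$$\mathcal P_{\mathrm H}<2M^2\,2^{-n\epsilon/(2m)},\qquad \mathcal P_{\mathrm{CV}}<2mM^2\,2^{-n\epsilon/(2m)}.$$

*In confidence form, for $\delta\in(0,1)$ we have $\mathcal P_{\mathrm H}\le\delta$ when*

$$\epsilon=\max\left\{\sqrt{\frac{2m}n},\ \frac{2m}n\log\frac2\delta+\frac{4m}n\log M\right\},\tag{1}$$

*and the same holds for $\mathcal P_{\mathrm{CV}}$ with $2m/\delta$ in place of $2/\delta$.*

Theorems 8 and 9 of [2] make the confidence form hold for all $\gamma$ simultaneously. They replace $\delta$ by $\delta\gamma/2$ in (1), and the scale $\gamma/2$ by $\gamma/4$ in $M$.

### 3.2 Previous methods

The proof in [2] uses the double-sample method of Vapnik and Chervonenkis [13]. This method was applied to $\epsilon$-nets and consistent learners in [8, 4], and to margins in [3, 12]; see also [1]. Leboeuf, LeBlanc and Marchand [11] sharpen it by inverting a hypergeometric tail and optimising the size of the second sample. For finite set systems, Csikós and Mustafa [6] present a folklore alternative to symmetrization, based on Chernoff's bound and an induction over successive subsamples.

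The closest argument to ours that we know is that of Hanneke and Kontorovich [7, Section 4] for support vector machines. They add $\ell$ examples to the sample and count the $\ell$-element subsets that are wholly misclassified by the separator trained on the remainder. Exchangeability relates this count to the $\ell$th moment of the error. An estimate of a binomial coefficient, Markov's inequality and a suitable choice of $\ell$ then give a tail bound. Our error sets are the analogue, for a general class, of their *deletion sets*. We also share with them the observation that distinct sets force the corresponding functions to differ by the margin at some example. Relating moments to counts of configurations in a random sample goes back at least to Clarkson and Shor [5].

Our contribution is to compare the probability of each error set directly with the failure probability of the *same* sample (Lemma 5), and to sum over sets of all sizes at once. We have not seen this argument, or the inequality it gives, in the literature.

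## 4 Results

### 4.1 Main probability theorems

Given $\gamma$ and $\epsilon$, define the set of bad samples

$$B=\{\mathbf z\in Z^n:\exists h\in\mathcal H\text{ with }\mathrm{er}^\gamma_{\mathbf z}(h)=0\text{ and }\mathrm{er}_P(h)\ge\epsilon\}.$$

We prove the following strengthening of Theorem 1.

**Theorem 2** *Let $n\ge1$ and $\gamma\in(0,1)$, and put $N=\mathcal N_\infty(\mathcal H,\gamma/2,n)$. For every distribution $P$ and every $\epsilon\in(0,1]$,*

$$P^n(B)\le N(1+\epsilon)^{-n}\le N\,2^{-n\epsilon}.\tag{2}$$

*The same bounds hold for $\mathcal P_{\mathrm H}$ and $\mathcal P_{\mathrm{CV}}$, for every $m\ge2$ dividing $n$. Moreover, for $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in\mathcal H$ with $\mathrm{er}^\gamma_{\mathbf z}(h)=0$ satisfies*

$$\mathrm{er}_P(h)<\frac1n\log\frac N\delta.\tag{3}$$

The margin may also be chosen after the sample has been seen.

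**Theorem 3** *Let $n\ge1$ and $\delta\in(0,1)$. For every distribution $P$, with probability at least $1-\delta$, all $\gamma\in(0,1]$ and $h\in\mathcal H$ with $\mathrm{er}^\gamma_{\mathbf z}(h)=0$ satisfy*

$$\mathrm{er}_P(h)<\frac1n\log\frac2{\delta\gamma}+\frac1n\log\mathcal N_\infty(\mathcal H,\gamma/4,n).$$

Each term on the right is at most its counterpart in Theorems 8 and 9 of [2], and held-out errors are non-negative. Theorem 3 therefore implies those theorems, and with them the guarantee for the adaptive estimates [2, Theorem 12].

### 4.2 Discussion

*Comparison with the earlier bounds.* In Theorem 2 the covering number is taken on $n$ points and is not squared. The exponent is larger by a factor of $2m$, and the conditions $n>m\ge3$ and $n\ge2m/\epsilon^2$ are absent. In particular, the square-root term in (1) can be dropped, as Anthony and Holden hoped [2, Section 10].

Equality is possible in (2). Let $x$ be uniform on $[0,1]$ with label $1$, and let $\mathcal H$ consist of the functions equal to $1$ on a finite set and $-1$ elsewhere. For $\epsilon=1$ we have $P^n(B)=1$ and $N=2^n$.

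*Sanity checks.* Taking every $h_j$ equal to $h$, as in [2, Section 5.3], shows that $\mathcal P_{\mathrm H}$ and $\mathcal P_{\mathrm{CV}}$ are at least $P^n(B)$. Thus nothing is lost by discarding the held-out error. Like Theorem 1, our results are sanity-check bounds in the sense of Kearns and Ron [10]: they do not show that cross-validation improves on the training error as an estimate.

## 5 Proofs

For $S\subseteq\{1,\dots,n\}$, let $E_S$ be the event that $S$ is an error set. That is, $\mathbf z\in E_S$ if some $h\in\mathcal H$ satisfies

$$y_ih(x_i)\le0\ \text{ for all }i\in S,\qquad y_ih(x_i)\ge\gamma\ \text{ for all }i\notin S.\tag{4}$$

### 5.1 Using covers

The first lemma is the standard comparison of packings with covers (see [1]).

**Lemma 4** *Every $\mathbf z\in Z^n$ belongs to at most $N$ of the events $E_S$.*

**Proof** For each $S$ with $\mathbf z\in E_S$, choose $h_S$ satisfying (4). If $S\ne T$, some index $i$ lies in exactly one of them, and then $|h_S(x_i)-h_T(x_i)|\ge\gamma$. So no vector is at distance less than $\gamma/2$ from both $h_S$ and $h_T$ on $(x_1,\dots,x_n)$. A $\gamma/2$-cover therefore needs a separate element for each such $S$. □

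### 5.2 The probability of an error set

**Lemma 5** *For every $S\subseteq\{1,\dots,n\}$, we have $P^n(E_S)\ge\epsilon^{|S|}P^n(B)$.*

**Proof** Fix the examples with indices outside $S$. By Fubini's theorem, it suffices to prove the inequality for the conditional probabilities given these examples.

If no $h\in\mathcal H$ with $\mathrm{er}_P(h)\ge\epsilon$ has margin $\gamma$ on all the fixed examples, then $B$ has conditional probability $0$, and there is nothing to prove. Otherwise, fix one such $h$. The examples indexed by $S$ are still independent with distribution $P$, so $h$ misclassifies all of them with probability $\mathrm{er}_P(h)^{|S|}\ge\epsilon^{|S|}$. When it does, (4) holds. Hence $E_S$ has conditional probability at least $\epsilon^{|S|}$, while that of $B$ is at most $1$. □

### 5.3 Proof of the main theorems

**Proof of Theorem 2** The sum $\sum_SP^n(E_S)$ is the expected number of error sets. By Lemma 4, Lemma 5 and the binomial theorem,

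$$N\ \ge\ \sum_SP^n(E_S)\ \ge\ P^n(B)\sum_S\epsilon^{|S|}\ =\ P^n(B)\,(1+\epsilon)^n.$$

Convexity gives $2^\epsilon\le1+\epsilon$ on $[0,1]$, so (2) follows. Held-out errors are non-negative, so the events defining $\mathcal P_{\mathrm H}$ and $\mathcal P_{\mathrm{CV}}$ are contained in $B$. For (3), apply (2) with $\epsilon=\frac1n\log(N/\delta)$; if this number exceeds $1$, then (3) is trivial. □

**Proof of Theorem 1** Since $1\le N\le M$, Theorem 2 gives

$$\max\{\mathcal P_{\mathrm H},\mathcal P_{\mathrm{CV}}\}\le N\,2^{-n\epsilon}<2M^2\,2^{-n\epsilon/(2m)}.$$

The confidence forms follow from (3), whose right-hand side is smaller than (1). □

**Proof of Theorem 3** We use Bartlett's union bound over dyadic margins [3], as [2] does. For each integer $j\ge1$, apply (3) with margin $2^{-j}$ and with $\delta2^{-j}$ in place of $\delta$. All the conclusions hold together with probability at least $1-\delta$.

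Suppose that they hold and that $\mathrm{er}^\gamma_{\mathbf z}(h)=0$. Choose $j\ge1$ with $\gamma/2\le2^{-j}\le\gamma$. Then $h$ has margin $2^{-j}$ on the whole sample, so

$$\mathrm{er}_P(h)<\frac1n\log\frac{\mathcal N_\infty(\mathcal H,2^{-j-1},n)}{\delta2^{-j}}\le\frac1n\log\frac{2\,\mathcal N_\infty(\mathcal H,\gamma/4,n)}{\delta\gamma}.\qquad\square$$

## 6 Conclusions and further work

The holdout and cross-validation bounds of [2] follow from one double count on the training sample. For a $\{-1,1\}$-valued class, $N$ is the growth function $\Pi_{\mathcal H}(n)$. The same count therefore proves the classical theorem on consistent learners [4], with $\Pi_{\mathcal H}(n)2^{-n\epsilon}$ in place of $2\Pi_{\mathcal H}(2n)2^{-n\epsilon/2}$.

We have not addressed the question, raised in [2], of when cross-validation is provably more accurate than the training error. Since $\mathcal P_{\mathrm{CV}}=P^n(B)$, an answer must use more about the learning algorithm than the fact that it achieves a margin.
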